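# The Attainable Accuracy of Tests in Partially Linear Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the exponent at which the size error of a test on the slope can vanish when the $q$th conditional quantile of $Y$ is $g(X)+Z'\beta$. The data are iid, the regressors are bounded and nondegenerate, and $X$ has dimension $d$. The function $g$ has Hölder smoothness $s$. The conditional error density is bounded below at the quantile and has smoothness $r\ge1$, and the joint law of the error and the regressors varies with $X$ with smoothness $t\ge0$. Suppose that

$$\nu=\min\Big\{\frac{s(r+1)}{2s+d},\ \frac{s+t}{d+t/r},\ \frac{2s}{d}\Big\}>\frac12 .$$

We construct a randomized estimator, tuned to these indices, that attains the semiparametric efficiency bound. Up to an arbitrarily small power of $n$, its one-sided and two-sided $t$-tests have uniform size errors $n^{-(\nu-1/2)}$ and $n^{-(2\nu-1)}$. No test with regular local power of first or second order, respectively, has a better exponent, whatever bandwidth or resampling scheme it uses.

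JEL codes: C12, C14, C21. **Key words:** quantile regression, partially linear model, size distortion, asymptotic refinement.

## 1 Introduction

An application of quantile regression usually ends with a test or a confidence interval for a slope. When the controls enter in an unknown way, a standard specification is

$$Y=g(X)+Z'\beta+\varepsilon,\qquad P[\varepsilon\le0\mid X,Z]=q. \tag{I}$$

Its first order theory is well developed. The efficiency bound is known and can be attained (Lee 2003), and $g$ may be fitted by neural networks (Zhong and Wang 2021). Krief (2009) proposes to partial out $X$ as in Robinson (1988) and then to smooth the check function.

The accuracy of the resulting tests has been studied mainly when $g$ is parametric. Intervals based on an estimated density have coverage error of about $n^{-2/3}$ (Hall and Sheather 1988, Portnoy 2012). The smoothed bootstrap brings the error of symmetric tests close to $n^{-1}$ when the density is very smooth (Horowitz 1998), and the bandwidth can be chosen for testing (Kaplan and Sun 2017). These results concern particular procedures, as do the expansions for partially linear mean regression (Linton 1995). Worst-case coverage error has been used as an optimality criterion in other models (Hall and Jing 1995; Calonico, Cattaneo and Farrell 2022).

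For (I), Krief's simulations show that the issue matters. Across designs and bandwidths, his nominal 5 percent test rejects between 1.6 and 6.6 percent of the time with 800 observations. He lists bandwidth choice for testing as an open problem. He also suggests that, with twice differentiable nuisance functions, a smooth enough error density permits bootstrap refinements in any dimension. Both points raise the same question: how accurate can a test be when $g$ must be estimated?

In this paper we determine the best exponent over all procedures with regular local power, under the smoothness and design conditions of Section 5. An efficient estimator with normal critical values attains it, up to an arbitrarily small power of $n$. To our knowledge neither bound was known for (I). The two-sided error can be far below $n^{-1}$, but smoothness of the error density compensates for a rough $g$ only up to a point, which we locate.

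Several ingredients are borrowed. Removing bias with independent copies comes from the theory of higher order influence functions (Robins et al. 2008), recently developed for moment conditions and quantile treatment effects (Bonhomme et al. 2026; Zhang, Liu and Zhang 2026). The product form of the sieve bias goes back to Donald and Newey (1994), and our use of several resolutions resembles multilevel Monte Carlo (Giles 2008). Our last step is a randomized form of Edgeworth inversion (Hall 1983, Abramovitch and Singh 1985). Two of our lower bounds adapt the mixtures of Birgé and Massart (1995) and Robins et al. (2009). The remaining one is related to the theory of nonsmooth functionals (Lepski, Nemirovski and Spokoiny 1999). Those lower bounds concern estimation risk, whereas here the obstruction is much smaller than the standard error.

Section 2 defines the criterion and Section 3 motivates the exponent. Sections 4 to 6 present the estimator, the model and the results. Section 7 discusses bandwidths and refinements. Proofs are in the Appendix.

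## 2 The Size Error of a Test

Let $\mathcal P$ be a class of laws satisfying (I), with $X\in[0,1]^d$, $Z\in\mathbb R^K$ and $q\in(0,1)$. We observe $n$ iid copies of $O=(Y,X,Z)$. Write $f(e|x,z)$ for the conditional density of $\varepsilon$, and $f_0=f(0|X,Z)$. The efficiency bound (Lee 2003) is $V=q(1-q)\mathcal I^{-1}$, where

$$\Gamma=\frac{E[f_0^2Z|X]}{E[f_0^2|X]},\qquad \mathcal I=E[f_0^2(Z-\Gamma)(Z-\Gamma)'].$$

**Definition.** *Let $\varphi_n$ be possibly randomized tests of $\beta_1=0$ with nominal level $\alpha\in(0,1)$.*

*(i) Their size error is $\mathcal E_n=\sup\{|E_P\varphi_n-\alpha|:P\in\mathcal P,\ \beta_1=0\}$.*

*(ii) We write $P_n\to P$ if these laws lie in $\mathcal P$, share the law of $(X,Z)$, and satisfy $\beta_n\to\beta$ and, uniformly, $g_n\to g$ and $f_n\to f$.*

*(iii) The tests have regular local power of order $\kappa\in\mathbb N$ if, for each $P\in\mathcal P$ with $\beta=0$, there is a function $\pi$ such that*

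$$E_{P_n}\varphi_n\to\pi(c)\quad\text{whenever } P_n\to P \text{ and } \sqrt n\beta_n\to(c,0,\dots,0)',$$

*and $\limsup_{c\to0}|\pi(c)-\alpha|/|c|^\kappa>0$.*

**Comments:** As in the literature on refinements, under-rejection counts as error. Some power condition is needed, since rejecting at random has no size error. Condition (iii) does not require efficiency. A $t$-test based on a locally uniformly asymptotically normal root-$n$ estimator has order 1 if it is one-sided and order 2 if it is two-sided.

## 3 Motivation for the Three Exponents

This section is informal, and the proofs use only the notation

$$\nu_1=\frac{s(r+1)}{2s+d},\qquad \nu_2=\frac{s+t}{d+t/r},\qquad \nu_3=\frac{2s}d,\qquad \nu=\min(\nu_1,\nu_2,\nu_3).$$

A bias $\mathfrak b$ changes the size of a one-sided test by about $\sqrt n\,\mathfrak b$, and that of a two-sided test by about $n\mathfrak b^2$. Three biases cannot be removed.

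1. The quantile is located only to within $\delta=n^{-s/(2s+d)}$. Oscillations of the error distribution on a finer scale cannot be aligned with it, and they can have height $\delta^{r+1}=n^{-\nu_1}$.
2. Divide the support of $X$ into $k$ cubes. A change of the density on an interval of width $k/n$ affects about one observation per cube. It can have height $(k/n)^r=k^{-t/d}$, and it multiplies a change of $g$ of height $k^{-s/d}$. The product is $n^{-\nu_2}$.
3. Variation of $g$ between neighbouring observations acts as extra noise of variance $n^{-\nu_3}$. Such noise moves a quantile by the same order.

## 4 The Estimation Strategy

We compute nearly unbiased efficient estimates on many blocks, average them, and add a small noise that cancels the non-normality of the average. We use the following notation.

(1) For $a>0$, $H^a(L)$ contains the functions whose derivatives up to order $\lceil a\rceil-1$ are bounded by $L$, those of top order being Hölder with exponent $a+1-\lceil a\rceil$ and constant $L$. The class $H^0(L)$ contains all measurable functions bounded by $L$.

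(2) Fix a small $\eta>0$. Put $m=\lfloor n^{1-\eta}\rfloor$, $\rho=m^{-\eta/4}$, $M=\lfloor m/\rho\rfloor$ and $\ell=\lceil r\rceil$.

(3) Take nested dyadic partitions of $[0,1]^d$ into $k_0<\dots<k_J$ cubes, with $J$ fixed and
$$k_0\asymp m^{d/(2s+d)},\qquad k_J\asymp m^{1-\eta},\qquad k_j/k_{j-1}\lesssim m^\eta .$$
Put $\sigma_j=(k_j/m)^{1/2}$ and $\delta=\sigma_0$. Thus $\delta\asymp k_0^{-s/d}$ and $\sigma_J\asymp\rho^2$.

(4) A pair $v=(v^g,v^\beta)$ stands for the function $v^g(x)+z'v^\beta$. We set $\|v\|^2=\int(v^g)^2dx+|v^\beta|^2$, with inner product $\langle\cdot,\cdot\rangle$, and $\|v\|_\infty=\sup|v^g|+|v^\beta|$.

(5) The map $\Pi_j$ keeps $v^\beta$ and projects $v^g$ orthogonally onto the piecewise polynomials of degree at most $\lceil rs+t\rceil$ on partition $j$. Its range is $\mathcal V_j$. Put $\mathcal V=\mathcal V_J$ and $D_j=\Pi_j-\Pi_{j-1}$, with $\Pi_{-1}=0$. These maps are bounded in both norms.

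(6) $\mathcal K$ is a smooth even kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\ell$. We write $\mathcal K_h=\mathcal K(\cdot/h)/h$, and $\mathbb P_a$ for an average over a sample of size $a$.

**Step 1: pilots.** Set aside three samples of size $n_0=\lfloor n^{1-\eta/2}\rfloor$.

With the first, run a quantile regression of $Y$ on $Z$ and the monomials in $X$ of degree less than $s$, separately in each cube of partition 0 (Chaudhuri 1991). Let $\tilde g$ be the fitted piecewise polynomial and $\tilde\beta$ the slope in the first cube. Put $R=Y-\tilde g(X)-Z'\tilde\beta$.

With the second, average $\mathcal K_\rho(R)$ over dyadic boxes in $(x,z)$ with side of order $1/\log n$, using zero for empty boxes. Clip the result to $[1/L,L]$ and call it $\hat a(x,z)$.

With the third, define an operator on $\mathcal V$ by $\langle\hat Hv,w\rangle=\mathbb P_{n_0}[\hat a\,\mathcal K_\rho(R)\,vw]$. If it is singular, replace it by the identity.

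**Step 2: a Newton step.** For $v_1,\dots,v_\ell\in\mathcal V$ and $0\le i\le J$, let

$$\psi_i=q-1\{R\le0\}-\sum_{j}\mathcal K_{h_{ij}}(R)D_jv_1-\sum_{l=2}^{\ell}\frac1{l!}\sum_{j_1,\dots,j_l}\mathcal K^{(l-1)}_{h(j_1,\dots,j_l)}(-R)\prod_{a=1}^lD_{j_a}v_a .$$

Functions are evaluated at $(X,Z)$, the indices $j$ run from $0$ to $J$, and

$$h_{ij}=\sigma_j\sigma_{\max(i,j)}/\rho,\qquad h(j_1,\dots,j_l)=(\sigma_{j_1}\cdots\sigma_{j_l})^{1/l}. \tag{II}$$

Given a fresh sample of size $M'$, define $v^+\in\mathcal V$ by

$$\langle\hat H(v^+-v_1),w\rangle=\sum_i\mathbb P_{M'}[\hat a\,\psi_i\,D_iw]\quad\text{for all }w\in\mathcal V. \tag{III}$$

**Step 3: block estimates.** Generation 0 is $v=0$. Each later generation applies (III) to $\ell$ copies of the previous one, computed from disjoint data. We use a fixed number $T_0$ of generations, with $M'=M$ in the last and $M'=m$ in the others. The block estimate $\check\beta$ is $\tilde\beta$ plus the slope of the last generation. It uses $M+O(m)$ observations. Repeat this on as many disjoint blocks as possible. For large $n$, their number $N$ lies between $n^{\eta/2}$ and $n^\eta$.

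**Step 4: normalization.** Fix an integer $Q$. Set aside groups $0,\dots,Q$ of $\lfloor\sqrt N\rfloor$ blocks each, leaving $N_1$ blocks. Let $\Sigma_0$ be the sample covariance of $\sqrt M\check\beta$ in group 0. Let $\hat c_{a,l}$ be the usual unbiased estimator (the $k$-statistic) of its cumulant with multi-index $a$, computed from group $l$. With $\tau=N^{-1/20}$, put

$$\hat\Lambda_l(y)=\tfrac12y'\Sigma_0y+\sum_{2\le|a|\le Q}N_1^{1-|a|/2}\,\hat c_{a,l}\frac{(\mathrm iy)^a}{a!}.$$

Let $\hat\chi$ be the real function with Fourier transform

$$\int e^{\mathrm iy'x}\hat\chi(x)\,dx=e^{-\tau^2|y|^2/2}\sum_{l=0}^Q\frac{(-1)^l}{l!}\hat\Lambda_1(y)\cdots\hat\Lambda_l(y).$$

Draw $U$ from the density proportional to the positive part of $\hat\chi$. Summing over the $N_1$ remaining blocks, set

$$\hat\beta=\frac1{N_1}\sum\check\beta+\frac U{\sqrt{N_1M}},\qquad \hat V=\frac n{N_1M}(\Sigma_0+\tau^2I).$$

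## 5 The Model

Fix $d,K\ge1$, $s>0$, $t\ge0$, $r\ge1$ and $L\geq 1$. The class $\mathcal P$ consists of the laws that satisfy the following.

**Assumption 1:** Model (I) holds.

**Assumption 2:** $X$ has a density $p_X$ on $[0,1]^d$ with $1/L\le p_X\le L$. Also $|Z|\le L$ and $\mathrm{Var}(Z|X)\ge I/L$.

**Assumption 3:** $g\in H^s(L)$.

**Assumption 4:** For all $(x,z)$, $f(\cdot|x,z)\in H^r(L)$ and $f(0|x,z)\ge1/L$.

**Assumption 5:** For a fixed version of the law of $Z$ given $X$, every $e$, and every Borel function $a$ with $|a|\le1$, the function $x\mapsto p_X(x)E[a(Z)f(e|x,Z)\mid X=x]$ lies in $H^t(L^2)$.

**Comments:** Assumption 5 measures how smoothly the design and the heteroscedasticity depend on $X$. It is automatic when $t=0$, so arbitrary dependence on $X$ is covered. The regressor $Z$ may be discrete. We need no moment of $\varepsilon$, no smoothness in $z$ and no Cramér condition.

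## 6 Results

**Proposition 1 (attainability).** *Suppose Assumptions 1 to 5 hold and $\nu>1/2$. For every $\eta_0>0$, the constants $\eta$, $T_0$ and $Q$ can be chosen so that the following hold.*

*(i) Whenever $P_n\to P$, we have $\hat V\to V$ in probability and*

$$\sqrt n(\hat\beta-\beta_n)=\sqrt n\,\mathbb P_n\big[\mathcal I^{-1}f_0(Z-\Gamma)(q-1\{\varepsilon\le0\})\big]+o_p(1)\rightsquigarrow N(0,V).$$

*(ii) Let $t_n$ be $\hat V^{-1/2}\sqrt n(\hat\beta-\beta)$, or the $t$-ratio $\sqrt n\,c'(\hat\beta-\beta)/(c'\hat Vc)^{1/2}$ for some $c\ne0$. Let $\mathcal N$ be standard normal of the same dimension. Uniformly over $P\in\mathcal P$ and Borel sets $B$,*

$$P[t_n\in B]-P[\mathcal N\in B]=\begin{cases}O(n^{-(\nu-1/2)+\eta_0})&\text{for all }B,\\ O(n^{-(2\nu-1)+\eta_0})&\text{if }B=-B.\end{cases}$$

**Comments:** One estimator and one covariance estimate serve for all levels and contrasts. The second rate covers symmetric confidence intervals and the Wald test on $\beta$. The added noise does not affect the first order behaviour.

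**Proposition 2 (limit to accuracy).** *Suppose $\nu>1/2$ and $L$ exceeds a constant depending on $(q,r,K)$. If tests have regular local power of order $\kappa$, then for every $\eta_0>0$ and all large $n$,*

$$\mathcal E_n\ge n^{-\kappa(\nu-1/2)-\eta_0}.$$

*This remains true if $\mathcal P$ is restricted to laws under which $X$ is uniform and $Z$ is independent of $X$ and uniform on $\{-1,1\}^K$. With $\min(\nu_1,\nu_3)$ in place of $\nu$ throughout, it remains true if, in addition, $(\varepsilon,Z)$ is independent of $X$ and $f_0$ is constant.*

**Comments:** The bound applies even to a randomized experiment with a known design. The last subclass satisfies the homoscedasticity and mean independence restrictions of Krief (2009).

**Corollary.** *Let $L$ be as in Proposition 2 and $\kappa\in\{1,2\}$. Consider all $a>0$ for which some tests with regular local power of order $\kappa$ have $\mathcal E_n=O(n^{-a})$. If $\nu>1/2$, their supremum is $\kappa(\nu-1/2)$, and it is unchanged if only efficient $t$-tests are allowed. If $\nu\le1/2$, there is no such $a$.*

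## 7 Bandwidth Selection and Discussion

Rule (II) ties the smoothing in $Y$ to the resolution in $X$. Coarse components of the pilot error are large and precisely estimated, so they receive narrow bandwidths. Fine components are small and noisy, so they receive wide ones. The bandwidth $h_{jj}$ captures roughly one residual per cube, up to a small power of $n$. The index $t$ enters the estimator only through the polynomial degree, so an upper bound on it suffices.

Call a test *refined* if its size error is polynomially smaller than $n^{-1/2}$ (order 1) or $n^{-1}$ (order 2). By the Corollary, refined tests exist exactly when $\nu>1$. For $s=t=2$ this condition reads

$$d\le3\quad\text{and}\quad r>1+d/2 .$$

For instance, $d=1$ and $r=4$ give $\nu=2$, with errors of about $n^{-3/2}$ and $n^{-3}$.

With $s=2$ and $d\ge4$, no smoothness of the error density yields a refined test, even under homoscedasticity. With $d\ge8$, no polynomial rate is possible. The condition $r>(7+4d)/2$ suggested by Krief therefore cannot give uniform refinements in every dimension. His discussion concerns a fixed law, and our lower bounds do not address that weaker requirement.

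## 8 Conclusion

The best size exponent in the class of Section 5 is set by three biases, and approaching it costs no efficiency. Our estimator is a theoretical benchmark: it is randomized, splits the sample heavily, and uses $s$, $r$ and $L$. We make no finite sample claim for it. We have not determined logarithmic factors, the case $r<1$, or the exact exponent in the homoscedastic subclass when $\nu_2$ is the smallest of the three.

## References

Abramovitch, L. and K. Singh. 1985. Edgeworth corrected pivotal statistics and the bootstrap. *Annals of Statistics*.

Birgé, L. and P. Massart. 1995. Estimation of integral functionals of a density. *Annals of Statistics*.

Bonhomme, S., K. Jochmans, W. Newey and M. Weidner. 2026. Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Calonico, S., M. Cattaneo and M. Farrell. 2022. Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli*.

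Chaudhuri, P. 1991. Nonparametric estimates of regression quantiles and their local Bahadur representation. *Annals of Statistics*.

Donald, S. and W. Newey. 1994. Series estimation of semilinear models. *Journal of Multivariate Analysis*.

Giles, M. 2008. Multilevel Monte Carlo path simulation. *Operations Research*.

Hall, P. 1983. Inverting an Edgeworth expansion. *Annals of Statistics*.

Hall, P. and B.-Y. Jing. 1995. Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Annals of Statistics*.

Hall, P. and S. Sheather. 1988. On the distribution of a studentized quantile. *Journal of the Royal Statistical Society B*.

Horowitz, J. 1998. Bootstrap methods for median regression models. *Econometrica*.

Kaplan, D. and Y. Sun. 2017. Smoothed estimating equations for instrumental variables quantile regression. *Econometric Theory*.

Krief, J. 2009. Two stage semi parametric quantile regression. Louisiana State University Working Paper 2009-05.

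Last, G. and M. Penrose. 2017. *Lectures on the Poisson Process*. Cambridge University Press.

Lee, S. 2003. Efficient semiparametric estimation of a partially linear quantile regression model. *Econometric Theory*.

Lepski, O., A. Nemirovski and V. Spokoiny. 1999. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.

Linton, O. 1995. Second order approximation in the partially linear regression model. *Econometrica*.

Portnoy, S. 2012. Nearly root-$n$ approximation for regression quantile processes. *Annals of Statistics*.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart. 2008. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart. 2009. Semiparametric minimax rates. *Electronic Journal of Statistics*.

Robinson, P. 1988. Root-N-consistent semiparametric regression. *Econometrica*.

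Zhang, Y., L. Liu and Z. Zhang. 2026. Higher-order debiased estimators for general treatment models. arXiv:2606.01706.

Zhong, Q. and J.-L. Wang. 2021. Neural networks for partially linear quantile regression. arXiv:2106.06225.

## 9 Appendix

Constants are uniform over $\mathcal P$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. We write $x\preceq y$ if $|x|\lesssim m^{C\eta}y$, where $C$ depends only on $(s,t,r,d)$.

Put $u=(g-\tilde g,\beta-\tilde\beta)$, so that $R=\varepsilon+u(X,Z)$. Define $H$ on $\mathcal V$ by $\langle Hv,w\rangle=E[\hat af_0vw]$. In the proofs of Proposition 1 and Lemmas 2 and 3 we condition on pilots satisfying the bounds of Lemma 1.

### Proposition 1

*(ii)* The block estimates are iid. By Lemma 2, their bias $\mathfrak b$ satisfies $\mathfrak b\preceq m^{-\nu}$. By Lemma 3, they meet the moment condition of Lemma 4.

Take $Q$ large. Outside an event of probability $O(n^{-2\nu})$, the law of $\sqrt n(\hat\beta-\beta)$ given the pilots and $\Sigma_0$ is then within $O(n^{-2\nu})$ of $N(\sqrt n\mathfrak b,\hat V)$ in total variation. Since $\hat V\ge\tau^2I$ and $\tau\ge n^{-\eta}$, the conditional law of $t_n$ is equally close to that of $\mathcal N+\mu$, with $\mu\preceq n^{1/2-\nu}$.

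The map $\mu\mapsto P[\mathcal N+\mu\in B]$ has first and second derivatives bounded uniformly in $B$, and it is even if $B=-B$. Taking $\eta$ small proves (ii).

*(i)* For a unit vector $c$, let $\zeta_c=\hat H^{-1}(0,c)$ and $\zeta^0(x,z)=c'\mathcal I^{-1}(z-\Gamma(x))$. The function $\zeta^0$ is bounded, and for all $w\in\mathcal V$,

$$E[f_0^2\zeta^0w]=c'w^\beta=\langle\hat H\zeta_c,w\rangle .$$

Subtract $\langle\hat H\Pi_J\zeta^0,w\rangle$ from both sides. Lemma 1 gives

$$\|\zeta_c-\Pi_J\zeta^0\|\lesssim\|\hat a-f_0\|_{L^2(P)}+\|\zeta^0-\Pi_J\zeta^0\|+\rho+\sup|f_n-f|=o_p(1).$$

Thus $\hat a\zeta_c\to f_0\zeta^0$ in $L^2(P)$, in probability. The remainders in Lemma 3 are centered, independent across blocks, and of variance $O(\rho)$. Also $N_1M/n\to1$, $\sqrt n\mathfrak b\to0$ and $U=o_p(1)$. This proves the expansion. It also shows that $M\,\mathrm{Var}(\check\beta)\to V$, so $\hat V\to V$ by Lemma 4. ∎

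### Proposition 2

We prove the bound separately for $\nu_1$, $\nu_2$ and $\nu_3$. Each part uses only that its own exponent exceeds $1/2$. The letters $\eta,\delta,k,h$ are redefined here, with $\eta>0$ arbitrarily small.

Take the design in the statement, and write $z$ and $Z_i$ for first coordinates. Fix a smooth positive density $f$ with exponential tails that is constant on $[-1,1]$, satisfies $|f^{(j)}|\le C_jf$ for all $j$, and has distribution function $F$ with $F(0)=q$. Put $\varsigma=-f'/f$. Under $P_0$, $Y$ has density $f$ and is independent of the regressors. In each part we divide $[0,1]^d$ into $k$ congruent cubes and put $T=n/k$.

#### (a) The exponent $\nu_1$

Take $k\asymp n^{d/(2s+d)}$ and

$$\delta=k^{-s/d}\asymp T^{-1/2},\qquad \omega=n^\eta/\delta,\qquad \Delta=n^{-\eta}\omega^{-(r+1)}.$$

Let $b_C\ge0$ be translates of a rescaled smooth bump, equal to 1 on the cube $C$ and vanishing outside $C$ and its neighbours. Put $g=c_0\delta\sum_C\lambda_Cb_C$, where $c_0$ is small and the $\lambda_C$ are iid with density $\varpi(\lambda)\propto e^{-1/(1-\lambda^2)}$ on $(-1,1)$. Then $g\in H^s(1)$.

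Let $\chi$ be smooth, supported on $[-1,1]$ and equal to 1 near 0. Define

$$W(e)=\Delta\big[\chi(e/\delta)\{2\exp(\mathrm i\omega e)-\exp(2\mathrm i\omega e)\}-f(e)/f(0)\big],\qquad \xi=\frac{W'}f=\xi^\circ+\frac{\Delta\varsigma}{f(0)},$$

where $\xi^\circ$ is the oscillating part. For complex $a$ with $|a|\le1$, give $\varepsilon$ the conditional density $f\cdot(1+z\,\mathrm{Re}(a\xi))$. We have $W(0)=W'(0)=0$, and the $H^r$ norm of $W'$ tends to zero. So these are null laws in the smallest class of the proposition.

Multiply $\varphi_n$ by the indicator that no cube holds more than $2T$ observations. This has a negligible effect. The rejection probability averaged over $\lambda$ is $\sum_j\Phi_j(a)$, where

$$\Phi_j(a)=E\Big[\varphi_n\sum_{|S|=j}\prod_{i\in S}Z_i\,\mathrm{Re}(a\xi(\varepsilon_i))\Big]$$

and $E$ refers to $a=0$.

*Step 1: terms of high degree.* Fix the $X_i$, with at most $2T$ per cube. Under $a=0$ the $Z_i$ are independent signs, independent of everything else. Hence the square of the conditional version of $\Phi_j(a)$ is at most $\sum_{|S|=j}w(S)$, where

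$$w(S)=E\Big(E\Big[\prod_{i\in S}\mathrm{Re}(a\xi(\varepsilon_i))\,\Big|\,Y_1,\dots,Y_n\Big]\Big)^2 .$$

Join two observations if their cubes are at most two steps apart in every coordinate. This graph has degree $O(T)$. The bumps of the isolated points of $S$ have disjoint supports, which contain no other point of $S$.

By Jensen's inequality we may condition also on the coefficients of all other bumps. The inner expectation then factors into independent terms. By Lemma 6, an isolated point contributes at most $C\Delta^2$ to $w(S)$. Any other point contributes at most $\vartheta:=E|\xi(\varepsilon)|^2\lesssim\Delta^2\omega^2\delta$.

There are at most $n(CT)^{j-1}$ connected sets of size $j$. Splitting $S$ into connected components gives, for $y\ge1$,

$$\sum_Sy^{|S|}w(S)\le\exp\Big(Cyn\Delta^2+\sum_{j\ge2}n(CT)^{j-1}(y\vartheta)^j\Big).$$

Since $r\ge1$, we have $\Delta\omega^2\le1$. Therefore $T\vartheta\lesssim\delta$ and $nT\vartheta^2\lesssim n\Delta^2$. The last quantity is polynomially small because $\nu_1>1/2$. So the right side is bounded for $y=n^{2c_1}$, with some $c_1>0$. It follows that $|\Phi_j(a)|\le Cn^{-c_1j}$ for all $j$.

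*Step 2: extracting one coefficient.* Let

$$\Psi_n(c)=E\Big[\varphi_n\prod_i(1+cZ_i\varsigma(\varepsilon_i)/\sqrt n)\Big].$$

By Cauchy–Schwarz, $|\Psi_n(c)|\le e^{C|c|^2}$ for complex $c$. For real $c$ and large $n$, the density $f-czf'/\sqrt n$ has $q$th quantile $cz/\sqrt n$. Hence $\Psi_n(c)\to\pi(c)$, the limiting power at $P_0$. Let $\kappa_0\le\kappa$ be given by Lemma 5.

For fixed $j_0\ge\kappa$, the function $\sum_{j\le j_0}\Phi_j(a)-\alpha$ is a polynomial in $(a,\bar a)$ of fixed degree. By Step 1 it is $O(\mathcal E_n+n^{-c_1j_0})$ on the unit disc, so its coefficients satisfy the same bound. If $\kappa_0=0$, the constant term shows that $\mathcal E_n$ is bounded below. Otherwise consider the coefficient of $a^{\kappa_0}$,

$$2^{-\kappa_0}E\Big[\varphi_n\sum_{|S|=\kappa_0}\prod_{i\in S}Z_i\xi(\varepsilon_i)\Big].$$

By Lemma 6, the terms containing $\xi^\circ$ have a negligible sum. The others add up to $\{\sqrt n\Delta/(2f(0))\}^{\kappa_0}\Psi_n^{(\kappa_0)}(0)/\kappa_0!$. Taking $j_0$ large gives

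$$\mathcal E_n\gtrsim(\sqrt n\Delta)^\kappa=n^{-\kappa(\nu_1-1/2)-O(\eta)}.$$

#### A common argument for (b) and (c)

Replace the sample by a Poisson process with intensity $2nP$. Apply $\varphi_n$ to $n$ of its points chosen at random, accepting if there are fewer. This has a negligible effect and makes the cubes independent.

If $a(O)$ has conditional mean zero given $X$, then

$$\prod_{X_i\in C}(1+a(O_i))=1+\sum_{j\ge1}I_j(a^{\otimes j})/j!, \tag{1}$$

where $I_j$ sums its argument over ordered $j$-tuples of distinct points in $C$. For symmetric kernels centered in each argument, terms of different orders are orthogonal and $EI_j(\cdot)^2=j!\|\cdot\|_C^2$. Here $\|\cdot\|_C$ is the $L^2$ norm for the intensity restricted to $C$ (Last and Penrose 2017). We write $\sum_C a$ for $I_1(a)$.

Let $0\le b\le1$ be the same smooth bump on each cube. It vanishes near the boundaries, equals 1 outside a fraction $O(1/\log n)$ of each cube, and has $j$th derivatives $O((k^{1/d}\log n)^j)$.

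Each cube will carry independent latent variables, whose law depends on $w\in[0,1]$. Every realization gives a null law. The marginal likelihood ratio of the data in $C$, relative to $w=0$, is $1+wS_C$. For each real $c$ we will also attach to each realization an alternative in $\mathcal P$, with likelihood ratio $1+S_C(c)$ on $C$ relative to that realization. Uniformly over realizations, the alternatives converge to one null law and have $\sqrt n\beta_1\to c_*c$, where $c_*\ne0$.

Suppose that, under $w=0$ and for a polynomially small $\tau_n$,

$$E(S_C/\tau_n)^2\lesssim1/k,\qquad E\big(cS_C/\tau_n-S_C(c)\big)^2=o(1/k). \tag{2}$$

Then $\mathcal E_n\gtrsim\tau_n^\kappa$. To see this, note that independent centered pairs satisfy

$$E\prod_C(1+a_C)(1+a_C')=\prod_C(1+Ea_Ca_C').$$

It follows that $\Psi_n(c)=E[\varphi_n\prod_C(1+cS_C/\tau_n)]$ is bounded by $e^{C|c|^2}$ for complex $c$. It also follows that, for real $c$, this product differs from $\prod_C(1+S_C(c))$ by $o(1)$ in $L^2$. Thus $\Psi_n(c)\to\pi(c_*c)$. For $0\le c\le\tau_n$, $\Psi_n(c)$ is an average of null rejection probabilities, so Lemma 5 gives the claim.

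#### (b) The exponent $\nu_2$

If $t\ge rs$, then $\nu_2$ lies between $s(r+1)/(s+d)$ and $r$. Both exceed $\nu_1$, so this part is not needed. The case $t=0$ follows from small positive $t$ by continuity of $\nu_2$. Assume therefore that $0<t<rs$, and take

$$k\asymp n^{\eta+rd/(rd+t)},\qquad h=k^{-t/(rd)},\qquad A=n^{-\eta}k^{-s/d},\qquad B=n^{-\eta}h^r .$$

Then $T$ is polynomially large, while $Th$, $A/h$ and $TA^2$ are polynomially small.

The latent variables of a cube are signs $(\lambda,\mu)$ with probabilities $(1+w\lambda\mu)/4$. Let $\chi_1(y)=y\chi(y)$. Give $Y$ the conditional distribution function

$$F(y-A\lambda b)+zB\mu b\,h\chi_1(y/h)-zAB\lambda\mu b^2f(y)/f(0).$$

It equals $q$ at $y=A\lambda b$, so $g=A\lambda b$ and $\beta=0$. The $H^s$ norm of $g$ tends to zero. The perturbation of the error density has $H^r$ norm $O(Bh^{-r})=o(1)$ in $e$. Since $A\le h$, its $j$th derivatives in $x$ are $O(B(k^{1/d}\log n)^j)$, so its $H^t$ norm also tends to zero. These laws thus lie in $\mathcal P$.

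Relative to $P_0$ the density is $1+a$, where $a=a_\lambda+\mu a'+\lambda\mu a''$ and

$$a_\lambda=\frac{f(y-A\lambda b)}{f(y)}-1,\qquad a'=\frac{zBb\chi_1'(y/h)}{f(y)},\qquad a''=\frac{zABb^2\varsigma(y)}{f(0)}.$$

Their squared norms on a cube are $O(TA^2)$, $O(ThB^2)$ and $O(TA^2B^2)$. Let $x_n=o(1)$ bound the sum of the three norms.

Let $L_0$ and $L_1$ be the averages of $\prod(1+a)$ and $\lambda\mu\prod(1+a)$ over the four sign pairs. Then $S_C=L_1/L_0$ and $|S_C|\le1$. By (1), the first order term of $L_1$ is $S^0=\sum_Ca''$. A term of order $j\ge2$ survives the averaging only if it contains $a''$, or both $a_\lambda$ and $a'$. So the kernel of order $j$ has norm at most

$$j^2x_n^{j-2}\big(x_n\|a''\|_C+\max_\lambda\|a_\lambda\|_C\|a'\|_C\big).$$

As $Th\to0$, we obtain $E_{P_0}(L_1-S^0)^2=o(TA^2B^2)$.

For $j\le4$ we have $E_{P_0}\prod(1+a)^j=\exp O(x_n^2)$, so $L_0\to1$ in $L^4(P_0)$. Also $E_{P_0}(S^0)^4\lesssim(TA^2B^2)^2$. By Jensen's inequality,

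$$\log L_0\ge-C\big(A^2\,\#\{X_i\in C\}+B^2\,\#\{X_i\in C,\ |Y_i|\le h\}\big).$$

Hence $L_0\ge1/2$ outside an event of negligible probability under each sign pair. Up to a negligible term, under $w=0$,

$$E(S_C-S^0)^2\le2E_{P_0}(L_1-L_0S^0)^2=o(TA^2B^2).$$

Put $\tau_n=\sqrt nAB/f(0)$. Under each sign pair, $z\varsigma(Y)$ has conditional mean $O(AB)=o(n^{-1/2})$ given $X$. So $b^2$ may be replaced by 1, and

$$S_C/\tau_n=n^{-1/2}\sum\nolimits_Cz\varsigma(Y)+o_{L^2}(k^{-1/2}).$$

As the alternative, add $cz/\sqrt n$ to $Y$. The $y$-derivative of the conditional density of $Y$ differs from $f'$ by $O(A+Bh^{-1/2})=o(1)$ in $L^2(dy/f)$. The likelihood ratio of one observation is therefore $1+cn^{-1/2}\{z\varsigma(Y)+o_{L^2}(1)\}$. Expansion (1) now gives (2), and $\tau_n=n^{1/2-\nu_2-O(\eta)}$.

#### (c) The exponent $\nu_3$

Let $\chi_2(e)=c_2e^2\chi(e)/2$, with $c_2>0$ small. Give $\varepsilon$ the conditional density $f_z=f+z\chi_2'$, which has $q$th quantile zero and $f_z(0)=f(0)$. Take $k\asymp n^{1+\eta}$ and $A=n^{-\eta}k^{-s/d}$. On each cube put $g=A\lambda b$, where $\lambda=0$ with probability $1-w$ and $\lambda=\pm1$ with probability $w/2$ each.

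Let $a_\pm=f_z(y\mp Ab)/f_z(y)-1$ and $\iota=f_z''/f_z$. Then $1+S_C$ is the average of the two products $\prod(1+a_\pm)$, and

$$(a_++a_-)/2=A^2b^2\iota/2+O(A^4).$$

The terms of order two and higher in (1) have second moment $O(T^2A^4)=o(TA^4)$, because $T\to0$. With $\tau_n=\sqrt nA^2/2$, this gives

$$S_C/\tau_n=n^{-1/2}\sum\nolimits_C\iota+o_{L^2}(k^{-1/2}).$$

As the alternative, give $Y$ the density $f_z(1+c\iota/\sqrt n)$. Near zero its distribution function is

$$q+f(0)y+zc_2(y^2/2+c/\sqrt n).$$

Its $q$th quantile is $z\beta_1$, where $\sqrt n\beta_1\to-cc_2/f(0)$, and the density there does not depend on $z$. So this alternative also lies in the smallest class of the proposition. Expansion (1) gives (2), and $\tau_n=n^{1/2-\nu_3-O(\eta)}$. ∎

### Corollary

By Proposition 1(i), the one-sided and two-sided $t$-tests have regular local power of orders 1 and 2. The case $\nu>1/2$ then follows from the two propositions.

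Now let $\nu\le1/2$. The exponent is continuous and increasing in $s$, and exceeds $1/2$ when $s>d/2$. Choose $s'>s$ for which it exceeds $1/2$ by an arbitrarily small amount. With $c_0$ small, the laws constructed for $s'$ belong to the class for $s$, so their lower bound applies. The same argument works in the homoscedastic subclass with $\min(\nu_1,\nu_3)$. ∎

### Lemmas

**Lemma 1.** *Outside an event of negligible probability, $\|u\|_\infty\lesssim\delta$, and $\hat H-H$ and $\hat H^{-1}$ have operator norms $O(\rho)$ and $O(1)$ for both $\|\cdot\|$ and $\|\cdot\|_\infty$. If $P_n\to P$, then $\|\hat a-f_0\|_{L^2(P)}=o_p(1)$.*

*Proof.* In a cube, let $\mathbf x$ collect $Z$ and the rescaled monomials. By Assumption 2, $\mathbf x$ is bounded and its conditional second moment matrix has eigenvalues bounded below. Likewise $\|v\|^2\asymp E\,v(X,Z)^2$.

In a cube of partition 0, let $a_0$ collect $\beta$ and the Taylor coefficients of $g$. Then $\mathbf x'a_0$ is within $O(\delta)$ of the true quantile. For a large constant $C_0$ and every unit vector $c$, the variable

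$$c'\mathbf x\,\big(1\{Y\le\mathbf x'(a_0+C_0\delta c)\}-q\big)$$

has mean at least $\delta$ given the cube. These functions form a bounded class of VC type, and each cube holds of order $n_0/k_0$ points. Outside a negligible event, all sample means are therefore within $O(\sqrt{k_0/n_0}\log n)=o(\delta)$ of their expectations. Each sample mean is $c'$ times a subgradient of the convex check criterion. Since all are positive, every minimizer lies within $C_0\delta$ of $a_0$.

It follows that $E[\mathcal K_\rho(R)|X,Z]=f_0+O(\rho)$. The number of boxes defining $\hat a$ is a power of $\log n$, so its sampling error vanishes in $L^2$. The box averages of $f_0$ converge to $f_0$ by martingale convergence. This proves the last claim.

For a cube $C$ of partition $J$, the entries of $k_J1\{X\in C\}\hat a\mathcal K_\rho(R)\mathbf x\mathbf x'$ have size and variance $O(k_J/\rho)$. Since $n_0\rho^3/k_J$ is polynomially large, Bernstein's inequality puts all their sample means within $\rho$ of their expectations. This bounds $\hat H-H$ in both norms.

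The operator $H$ is uniformly positive definite. If $Hv=w$, then $|v^\beta|\le\|v\|\lesssim\|w\|_\infty$. Given $v^\beta$, the equations for $v^g$ separate into well conditioned systems of fixed size, one for each cube. Hence $\|v\|_\infty\lesssim\|w\|_\infty$. A Neumann series transfers both bounds to $\hat H^{-1}$. ∎

**Lemma 2.** *For small $\eta$ and large $T_0$, the means of all generations are $O(\delta)$ in $\|\cdot\|_\infty$, and $E\check\beta-\beta\preceq m^{-\nu}$.*

*Proof.* Let $G$ be the distribution function of $R$ given $(X,Z)$. Then $G(u)=q$ and $G'(u)=f_0$. For $1\le l\le\ell$,

$$E[\mathcal K_h^{(l-1)}(-R)|X,Z]=G^{(l)}(0)+O(h^{r+1-l}). \tag{3}$$

Let $\omega_{ij}$ be the error in (3) for $l=1$ and $h=h_{ij}$. It satisfies $|\omega_{ij}|\lesssim\sigma_j^r$ and $\omega_{ij}\preceq(\sigma_j\sigma_{\max(i,j)})^r$.

Let $\bar\psi_i(v)$ be the conditional mean of $\psi_i$ when every $v_a$ equals $v$. Define $\mathcal M(v)\in\mathcal V$ by $\langle\mathcal M(v),w\rangle=\sum_iE[\hat a\bar\psi_i(v)D_iw]$. The copies in (III) are independent and $\psi_i$ is affine in each. So the means of successive generations follow exactly the map

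$$\mathcal T(v)=v+\hat H^{-1}\mathcal M(v).$$

We repeatedly bound a power of $k\in[k_0,m]$ by its values at the endpoints.

*Step 1: expansion.* Suppose that $\|v\|_\infty\lesssim\delta$ and

$$\|D_jv\|_\infty\preceq k_j^{-s/d}+\delta^{r+1}\quad\text{for all }j. \tag{4}$$

By (II) and (3), the smoothing error in a term of order $l\ge2$ is at most a constant times $\prod_a\|D_{j_a}v\|_\infty\sigma_{j_a}^{(r+1-l)/l}$. Each factor is $\preceq\delta^{(r+1)/l}+m^{-s/d}$. Taylor's formula for $G$ therefore gives

$$\bar\psi_i(v)-\Big\{q-G(v)-\sum_j\omega_{ij}D_jv\Big\}\preceq\delta^{r+1}+m^{-2s/d}. \tag{5}$$

*Step 2: fixed point.* On a ball $\|v\|_\infty\lesssim\delta$, (3) gives

$$\bar\psi_i(v)-\bar\psi_i(v')=-f_0(v-v')+O(\rho\|v-v'\|_\infty).$$

By Lemma 1, $\mathcal T$ has Lipschitz constant $O(\rho)$ there.

The element $\Pi_Ju$ satisfies (4), since $D_ju=D_jg$ for $j\ge1$. Put $\epsilon_n=\delta^{r+1}+m^{-s/d}$. Since $\sigma_j^rk_j^{-s/d}\lesssim\epsilon_n$, (5) yields $\|\mathcal T(\Pi_Ju)-\Pi_Ju\|_\infty\preceq\epsilon_n$. This is $o(\delta)$ for small $\eta$.

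So $\mathcal T$ maps into itself a ball about $\Pi_Ju$ that has radius $O(\delta)$ and contains 0. Its fixed point $v^*$ satisfies $\mathcal M(v^*)=0$ and $\|v^*-u\|_\infty\preceq\epsilon_n$, and hence satisfies (4). A fixed number of iterations comes within $m^{-\nu}$ of $v^*$. It remains to bound the slope of $u-v^*$.

*Step 3: an orthogonal instrument.* Let $\gamma=E[\hat af_0Z|X]/E[\hat af_0|X]$, and put $\zeta(x,z)=c'(z-\gamma(x))$ for a unit vector $c$. On each cube of partition 0, $\hat a$ depends only on $z$, so $\gamma$ has bounded $H^t$ norm there by Assumption 5. Hence $\|\zeta-\Pi_j\zeta\|_\infty\lesssim k_j^{-t/d}$.

Insert (5) in $\langle\mathcal M(v^*),\Pi_J\zeta\rangle=0$, and use $q-G(v^*)=f_0(u-v^*)+O(\|u-v^*\|_\infty^2)$. Since $\epsilon_n^2+m^{-t/d}\epsilon_n\lesssim m^{-\nu}$,

$$E[\hat af_0\zeta\,(u-v^*)]-\sum_{i,j}E[\hat a\,D_i\zeta\,\omega_{ij}D_jv^*]\preceq m^{-\nu}.$$

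The first term equals $c'E[\hat af_0(Z-\gamma)(Z-\gamma)'](u-v^*)^\beta$, and this matrix is uniformly positive definite. So it suffices to bound the double sum.

The terms with $j=0$ are $O(\delta^{r+1})$. For $j\ge1$, we have $\omega_{ij}=\omega_{jj}$ when $i\le j$, so

$$\sum_iD_i\zeta\,\omega_{ij}-\zeta\omega_{jj}\preceq\max_{i\ge j}k_i^{-t/d}(\sigma_i\sigma_j)^r .$$

The product of the right side with $k_j^{-s/d}$ is largest at a corner of $k_0\le k_j\le k_i\le m$, where it is $O(\delta^{r+1}+m^{-(s+t)/d})$. By (4), we are left with

$$\int B_j\,D_jv^*\,dx,\qquad B_j(x)=p_X(x)E[\hat a\zeta\omega_{jj}|X=x],\qquad j\geq1.$$

*Step 4: the remaining integrals.* Clearly $B_j\preceq\sigma_j^{2r}$. We claim that the uniform distance from $B_j$ to the piecewise polynomials in $\mathcal V_{j-1}$ is

$$\preceq k_j^{-t/d}+\delta^r+\sigma_j^{2(r-1)}k_j^{-s/d}. \tag{6}$$

Indeed $\omega_{jj}=\phi(-u(x,z)|x,z)$, where $\phi=\mathcal K_{h_{jj}}*f-f$ has bounded $H^r$ norm and Lipschitz constant $O(h_{jj}^{r-1})$. First replace $u^g$ by its piecewise Taylor polynomial $\tilde u$ on partition $j-1$. This costs the last term of (6), and $|\tilde u|\lesssim\delta$. Next replace $\phi$ by its Lagrange interpolant at $0,\delta,\dots,(\ell-1)\delta$. This costs $O(\delta^r)$.

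Since $|u^\beta|\lesssim\delta$, the result is $\sum_{a<\ell}(\tilde u/\delta)^ab_a(x)$, where by Assumption 5 each $b_a$ has bounded $H^t$ norm on each cube. Replacing the $b_a$ by their Taylor polynomials costs the first term of (6) and leaves a piecewise polynomial of degree at most $rs+t$. This proves (6).

Now $D_jv^*$ is orthogonal to $\mathcal V_{j-1}$, so

$$\int B_jD_jv^*\,dx\preceq\delta^{r+1}+\sigma_j^{2(r-1)}k_j^{-2s/d}+k_j^{-s/d}\min(\sigma_j^{2r},k_j^{-t/d}).$$

The middle term is $O(\delta^{2r}+m^{-2s/d})$, and $2r\ge r+1$. The two arguments of the minimum agree at $k_*=m^{rd/(rd+t)}$. For $k_j\ge k_*$, the last term is at most $k_*^{-(s+t)/d}=m^{-\nu_2}$. For $k_0\le k_j\le k_*$, it is $O(\delta^{2r+1}+m^{-\nu_2})$. All terms are thus $O(m^{-\nu})$. ∎

**Lemma 3.** *For a unit vector $c$, the variable $\sqrt M\,c'(\check\beta-E\check\beta)$ has bounded moments of every order. With $\zeta_c=\hat H^{-1}(0,c)$, it differs by $O(\rho^{1/2})$ in $L^2$ from $\sqrt M\,\mathbb P_M[\hat a\zeta_c(q-1\{\varepsilon\le0\})]$.*

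*Proof.* We show by induction that each generation $v$, with mean $\bar v$, satisfies

$$\|\langle w,v-\bar v\rangle\|_{L^p}\le C_pm^{-1/2}\|w\|\qquad(w\in\mathcal V,\ p\ge2). \tag{7}$$

This is trivial for generation 0. The functional $v\mapsto D_jv(x,z)$ has norm $O(k_j^{1/2})$. So (7) and Lemma 2 imply

$$\sup_{x,z}\|D_jv(x,z)\|_{L^p}\lesssim\sigma_j. \tag{8}$$

Let $\|w\|=1$, $\zeta=\hat H^{-1}w$ and $\Xi=\hat a\sum_i\psi_iD_i\zeta$. Let $P$ integrate over $O$ with the $v_a$ held fixed. By (III),

$$\langle w,v^+-Ev^+\rangle=(\mathbb P_{M'}-P)\Xi+\big\{\langle\hat H\zeta,v_1-\bar v\rangle+P\Xi-E\Xi\big\}.$$

Consider the braces first. By (3), the terms of $\psi_i$ of order one contribute $\langle-H\zeta+w',v_1-\bar v\rangle$, where $w'$ is nonrandom and $\|w'\|\lesssim\rho$. For the terms of order $l\ge2$, telescope each centered product. Each resulting piece has one factor $D_j(v_a-\bar v)$ and at least one further factor, and all further factors are independent of $v_a$. Apply (7) conditionally on them, and then Minkowski's inequality and (8). The piece is $O(\sigma_Jm^{-1/2})$ in $L^p$. By Lemma 1, the braces are therefore $O(\rho m^{-1/2})$ in $L^p$.

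Next let $\Xi_0=\hat a\zeta(q-1\{\varepsilon\le0\})$. The function $\mathcal K_h^{(l-1)}$ is $O(h^{-l})$ and is supported on $[-h,h]$, and $R$ has a bounded conditional density. Rule (II) gives

$$\sigma_j^2/h_{ij}\le\rho,\qquad \sigma_j/h_{ij}\le1/\sigma_i,\qquad h(j_1,\dots,j_l)^{-l}\prod\nolimits_a\sigma_{j_a}=1 .$$

The indicators $1\{R\le0\}$ and $1\{\varepsilon\le0\}$ differ with conditional probability $O(\delta)$. With (8) and Minkowski's inequality, these facts give

$$\big\|\{P(\Xi-\Xi_0)^2\}^{1/2}\big\|_{L^p}\lesssim\rho^{1/2},\qquad E[|\psi_i|^p\mid X,Z]\lesssim\sigma_i^{2-p}.$$

Since $E|D_i\zeta|^p\lesssim k_i^{p/2-1}$, we get $E|\Xi|^p\lesssim m^{p/2-1}$. Rosenthal's inequality, applied conditionally on the $v_a$, yields

$$\|(\mathbb P_{M'}-P)\Xi\|_{L^p}\lesssim M'^{-1/2}+M'^{-1+1/p}m^{1/2-1/p}\lesssim M'^{-1/2}.$$

This completes the induction. In the last generation take $w=(0,c)$, and note that $\sqrt M\rho m^{-1/2}\le\rho^{1/2}$ and $P\Xi_0=0$. ∎

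**Lemma 4.** *Suppose the vectors $\sqrt M\check\beta$ are iid, with covariance $\Sigma$ and bounded central moments of every order. Let $S=(M/N_1)^{1/2}\sum(\check\beta-E\check\beta)$, summed over the $N_1$ remaining blocks. Given $a_0>0$, the following holds for large $Q$. Outside an event of negligible probability, the law of $S+U$ given $\Sigma_0$ is within $O(N^{-a_0})$ of $N(0,\Sigma_0+\tau^2I)$ in total variation. Also $U=o_p(1)$ and $\Sigma_0-\Sigma=o_p(1)$.*

*Proof.* The matrix $\Sigma_0$ and the $k$-statistics have errors $O(N^{-1/4})$ in every $L^p$. Outside a negligible event, all these errors are at most $N^{-1/5}$. Fix such a $\Sigma_0$.

When the other errors also obey this bound, the polynomials $\hat\Lambda_l(y/\tau)$ have coefficients $O(N^{-1/10})$. With $\phi_\tau$ the $N(0,\tau^2I)$ density,

$$\hat\chi(x)=\phi_\tau(x)\big\{1+O\big(N^{-1/10}(1+|x|/\tau)^{Q^2}\big)\big\}.$$

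This shows that $U=o_p(1)$ and that $\hat\chi>0$ on $|x|\le\tau\log N$. The coefficients have bounded moments, so the exceptional event contributes negligibly to expectations. The expected mass of the negative part of $\hat\chi$ is thus negligible.

Since $\int\hat\chi=1$, the conditional density of $U$ is negligibly far from $E[\hat\chi|\Sigma_0]$ in $L^1$. As $S$ is independent of $(U,\Sigma_0)$, it suffices to study the convolution of the law of $S$ with this function. By independence of the groups, its Fourier transform is

$$Ee^{\mathrm iy'S}\;e^{-\tau^2|y|^2/2}\sum_{l\le Q}(-\Lambda(y))^l/l!,$$

where $\Lambda$ is $\hat\Lambda_l$ with the true cumulants.

On $|y|\le N^{1/16}$ we have $|\Lambda(y)|\lesssim N^{-3/40}$, and the cumulant expansion gives

$$Ee^{\mathrm iy'S}=\exp\big\{-\tfrac12y'\Sigma_0y+\Lambda(y)+O(N^{1-7(Q+1)/16})\big\}.$$

There the transform differs from $\exp\{-\tfrac12y'(\Sigma_0+\tau^2I)y\}$ by $O(N^{-a_Q})$, where $a_Q\to\infty$ with $Q$. Outside this ball both transforms have negligible $L^1$ norm, because $\tau N^{1/16}=N^{1/80}$.

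By Fourier inversion, the two densities differ uniformly by $O(N^{K-a_Q})$. By the moment bounds, both have negligible absolute mass outside $|x|\le N$. Their $L^1$ distance is therefore $O(N^{2K-a_Q})$. ∎

**Lemma 5.** *Let $\Psi_n$ be entire functions with $|\Psi_n(c)|\le e^{C|c|^2}$. Suppose that $\Psi_n(c)\to\pi(c_*c)$ for real $c$, where $c_*\ne0$ and $\pi$ is as in the Definition. Then $(\Psi_n-\alpha)^{(\kappa_0)}(0)$ has a nonzero limit for some $\kappa_0\le\kappa$. If $\tau_n\to0$, then $\sup_{0\le c\le\tau_n}|\Psi_n(c)-\alpha|\gtrsim\tau_n^\kappa$.*

*Proof.* By Vitali's theorem, $\Psi_n$ and its derivatives converge locally uniformly, and the limit is entire. By the Definition, the limit minus $\alpha$ vanishes at 0 to an order $\kappa_0\le\kappa$. If $\kappa_0=0$, both claims are immediate. Otherwise, the $\kappa_0$th forward difference of $\Psi_n$ at 0 with step $\tau_n/\kappa_0$ is asymptotic to a nonzero multiple of $\tau_n^{\kappa_0}$. It is also at most $2^{\kappa_0}$ times the supremum in absolute value. ∎

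**Lemma 6.** *In part (a), let $a=0$. Fix the $X_i$, with at most $2T$ per cube, and fix all coefficients except one, $\lambda=\lambda_C$. Let $S$ have at most $\kappa$ elements, and let each $\xi_i$, $i\in S$, be $\varsigma$ or $\xi^\circ$. Suppose that $\xi_i=\xi^\circ$ for some $i$ with $X_i\in C$. Then $E[\prod_{i\in S}\xi_i(\varepsilon_i)\mid Y_1,\dots,Y_n]$ has negligible $L^2$ norm, uniformly in the fixed quantities.*

*Proof.* Write $\mathbf Y=(Y_1,\dots,Y_n)$. For fixed $\mathbf Y$, each $\varepsilon_i$ is affine in $\lambda$ with slope $-c_0\delta b_C(X_i)\le0$. The product is therefore a sum of at most $2^\kappa$ terms $e^{-\mathrm i\theta\lambda}\Omega(\lambda,\mathbf Y)$. Here $\theta\ge c_0\delta\omega=c_0n^\eta$, and $\Omega$ and each of its $\lambda$-derivatives are bounded.

The joint density of $(\lambda,\mathbf Y)$ is $p=\varpi(\lambda)\prod_if(\varepsilon_i)$. Integrating by parts $j$ times,

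$$E[e^{-\mathrm i\theta\lambda}\Omega\mid\mathbf Y]=(\mathrm i\theta)^{-j}E\big[e^{-\mathrm i\theta\lambda}\,\partial_\lambda^j(\Omega p)/p\mid\mathbf Y\big].$$

It suffices to show that $\partial_\lambda^jp/p$ is bounded in $L^2$ for each $j$. The ratios $\varpi^{(j)}/\varpi$ are square integrable under $\varpi$. Next expand $\partial_\lambda^j\prod f(\varepsilon_i)/\prod f(\varepsilon_i)$ by Leibniz's rule. Given $\lambda$, terms involving different sets of observations are orthogonal, since $\int f^{(l)}=0$ for $l\ge1$. There are $O(T^j)$ such sets, and each contributes $O(\delta^{2j})$ to the second moment. The total is bounded because $T\delta^2\asymp1$. The conditional expectation is thus $O(n^{-j\eta})$ in $L^2$ for every $j$. ∎
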